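\documentclass[aps,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exponential depth delay of collective learning in the ground states of coupled ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Neural networks that each see a single class can learn all classes when their parameters are diffusively coupled. Experiments and a scalar effective theory suggest that this collective phase appears abruptly and that depth delays it. Here we prove both statements, and find the size of the delay, for the ground states (global minimizers) of the full nonlinear model. It consists of $N$ ReLU networks with $D$ hidden layers, cross-entropy loss and decay $\gamma$ on weights and biases, coupled with strength $\sigma$ on any connected graph. For separated classes, widths above a fixed minimum, large $D$ and $e^{-D}\le\gamma\le(1-\varepsilon)(\log N)/D$, the accuracy jumps from exactly $1/N$ to $1-o(1)$ at a single critical coupling $\sigma_c=\gamma\exp[D/e+O(\log D)]$. The rate $1/e$ is independent of the data, the graph and the widths. At $\sigma=\gamma e^{\rho D}$, for any fixed $0<\rho<1$, both phases are local minima and a barrier of order at least $\gamma D$ separates them. If one network draws a fraction between $2N\gamma D$ and $1/2$ of its data from a second class, a coupling $\gamma\exp[O(\sqrt{D\log D})]$ suffices. At any fixed depth, for finite data, wide enough networks and $\gamma\to0$, we show that the onset of perfect accuracy is set by the inverse squared margin of the pooled data.
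\end{abstract}

\maketitle

A group of learners can know more than any of its members has seen. Decentralized machine learning builds on this fact: copies of one model are trained on private data and pulled towards each other in parameter space \cite{evgeniou04,zhang15,mcmahan17,hanzely20}. Statistical physics offers a natural language for such systems, and has been applied to coupled perceptrons \cite{catania24} and to populations of adaptive agents \cite{jung26}. The hardest test arises when every learner holds a single class \cite{yu20}. No learner then has any reason to look at its input, so any ability to classify must come from the interaction.

Arola-Fern\'andez and Lacasa \cite{arola23} posed this situation as a problem of phase transitions. They asked whether a collective phase exists, whether it sets in abruptly, and what role depth plays. Their experiments with up to two hidden layers show a sharp onset that moves to larger coupling with depth and depends on the history of the system. They explained these observations with a Ginzburg--Landau theory, obtained by linearizing the networks and reducing each one to a single number.

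The available theory stops short of the nonlinear model. For convex or smooth losses, optimization results bound the distance between the parameters of the learners \cite{yuan16,hanzely20}. Transitions driven by regularization have been classified for a single network \cite{ziyin22,ladewig26,chakravarty26}. Work on federated learning reports that depth hurts \cite{wang23}, and that single-class clients develop large, collapsed features \cite{zhang24}. To our knowledge, none of these results determines the critical coupling of deep nonlinear networks.

How strong must the coupling be, and what do the networks do below that strength? In this Letter we answer both questions for the ground states of the model simulated in Ref.~\cite{arola23}, at large depth and for separated classes. We prove that, when weight decay is small but at least $e^{-D}$, the transition is of first order and the critical coupling grows by a factor $e^{1/e}\approx1.44$ per layer, up to a polynomial correction. The delay arises because deep networks can agree on their parameters to exponential precision while disagreeing on every input.

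\medskip
\noindent{\bf Collective learning model --}
There are $N\ge2$ classes and $N$ units. Class $i$ is a probability measure $\mu_i$ on the unit ball of $\mathbb R^{n_0}$, and only unit $i$ sees it. All units share one architecture, with parameters $\theta=(W_l,b_l)_{l=1}^{D+1}$:
\[
h_0=x,\qquad h_l=\max(0,W_lh_{l-1}+b_l)\quad(1\le l\le D),\qquad f(x,\theta)=W_{D+1}h_D+b_{D+1}\in\mathbb R^N .
\]
Let $\ell(z,i)=\log\sum_je^{z_j-z_i}$ be the cross-entropy, and let $L_i(\theta)=\int\ell(f(x,\theta),i)\,d\mu_i(x)$. All norms are Euclidean (Frobenius for matrices). The units sit on a connected graph $Q$ with weights $q_{ij}=q_{ji}\ge0$, and follow the rule of Ref.~\cite{arola23},
\begin{equation}
\theta_i\leftarrow\theta_i-\eta\nabla\big[L_i(\theta_i)+\gamma|\theta_i|^2\big]+\frac{\eta\sigma}{N}\sum_jq_{ij}(\theta_j-\theta_i),
\label{eq:rule}
\end{equation}
with $\gamma>0$ and $\sigma\ge0$. This is gradient descent for the configuration $\Theta=(\theta_1,\dots,\theta_N)$ on the energy
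\begin{equation}
E=T+\gamma S+\sigma\Phi,\qquad T=\frac1N\sum_iL_i(\theta_i),\quad S=\frac1N\sum_i|\theta_i|^2,\quad\Phi=\frac1{4N^2}\sum_{i,j}q_{ij}|\theta_i-\theta_j|^2 .
\label{eq:energy}
\end{equation}
The energy is continuous and coercive, so it attains its minimum $E_*(\sigma)$. We call the minimizers \emph{ground states}. The Gibbs measure of $E$, which is stationary for the gradient flow with thermal noise, concentrates on them at low temperature.

The order parameters are the mean loss over all classes, $\langle L\rangle=N^{-2}\sum_{i,j}L_j(\theta_i)$, and the corresponding mean accuracy $\langle A\rangle$. A unit predicts the label with the largest output, with a fixed rule for ties. If the $\mu_j$ are population laws, these are test quantities. If they are empirical measures, each unit is evaluated on the pooled data. A configuration is \emph{blind} if $W_1$, $b_1$ and $W_2$ vanish in every unit. Its outputs are then constant, so $\langle A\rangle=1/N$.

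\medskip
\noindent{\bf Ground-state theory --}
We treat fixed depth first, then the deep limit, which holds our main result, and finally the metastable states. Appendix~A contains the estimates and Appendix~B the proofs.

\medskip
\noindent\emph{Fixed depth $(D\ge0)$} --
The margin of an output $z$ for label $i$ is $\min_{j\ne i}(z_i-z_j)$. The margin of a network is its smallest margin over the pooled data. The \emph{normalized margin} $\kappa$ is the supremum of this quantity over networks with $D$ hidden layers of any widths, such that $b_l=0$ for $l\ge2$ and $|W_l|^2+|b_l|^2\le1$ for all $l$.

\begin{theorem}\label{thm:fixed}
Let the $\mu_i$ have finite support, let $\kappa>0$, and let the architecture be wide enough to contain one of these networks with margin at least $\kappa/2$. There are $c,C>0$, depending only on $N$, $D$ and $Q$, such that the following holds for each fixed ratio $\sigma/\gamma$ and all small enough $\gamma$. If $\sigma/\gamma\ge C\kappa^{-2}$, every ground state has $\langle A\rangle=1$. If $1+\sigma/\gamma\le c\kappa^{-2}$, every ground state has $\langle A\rangle<1$.
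\end{theorem}

The normalized margin also governs a single weakly regularized network \cite{wei19}, and $\kappa^{-2}$ sets the sample size in norm-based generalization bounds \cite{golowich18}. Here it measures how much coupling a dataset needs.

\medskip
\noindent\emph{Deep networks $(D\gg1)$} --
We now assume that the classes are \emph{separated}: some fixed ReLU network has a scalar output $\tau$ with $|\tau(x)-i|\le1/4$ on the support of $\mu_i$. We require every hidden width to be at least $2$ and at least the width of that network. Disjoint compact supports are separated, by universal approximation \cite{leshno93}. For a finite set of distinct inputs, width $3$ is enough: project onto a generic line and build a piecewise linear interpolant, one kink per layer.

From here on, the constants $c,C>0$ and the meaning of ``large $D$'' may depend on $N$, $Q$, the separating network, and the fixed numbers $\varepsilon$ and $\rho$ below. They do not depend on $D$, $\gamma$, $\sigma$ or the widths.

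\begin{theorem}[Main result]\label{thm:main}
Let the classes be separated, fix $\varepsilon\in(0,1)$, and let $D$ be large. If $e^{-D}\le\gamma\le(1-\varepsilon)(\log N)/D$, there is a critical coupling $\sigma_c$ with
\begin{equation}
\Big|\log\frac{\sigma_c}{\gamma}-\frac De\Big|\le C\log D
\label{eq:law}
\end{equation}
and the following properties.
\begin{enumerate}
\item[(i)] For $\sigma<\sigma_c$, every ground state is blind and unit $i$ predicts label $i$ on every input. Thus $\langle A\rangle=1/N$.
\item[(ii)] For $\sigma>\sigma_c$, every ground state has $\langle L\rangle\le C\gamma\log D$ and $\langle A\rangle\ge1-C\gamma\log D$.
\item[(iii)] At $\sigma_c$ there are ground states of both kinds, and $E_*$ is not differentiable.
\item[(iv)] For all $\sigma\ge0$,
\begin{equation}
E_*(\sigma)=\gamma\min\big\{e\log(1+\sigma/\gamma),\,D\big\}+O(\gamma\log D).
\label{eq:free}
\end{equation}
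\end{enumerate}
If instead $\gamma\ge(1+\varepsilon)(\log N)/D$, every ground state is blind at every coupling.
\end{theorem}

The error in (ii) is $O(D^{-1}\log D)$. For a fixed finite dataset and large $D$, the accuracy therefore jumps from exactly $1/N$ to exactly $1$.

The two branches of Eq.~(\ref{eq:free}) are two ways of fitting the private data. The first is to read the input. The signal must then cross every layer, which costs a squared norm of about $D$. This cost, and the fact that near-optimal networks have most layer norms close to one, are known from the theory of single deep networks \cite{timor23,jacot23a,jacot23b}.

The second way is available only to an ensemble. The units share an \emph{amplifier}: a bias creates a constant, and $m$ layers of squared weight $w$ enlarge it. Each unit converts this constant into its own label through a tiny private read-out weight. The coupling term is harmless once $w^m\approx\sigma/\gamma$. The price is $mw=(w/\log w)\log(\sigma/\gamma)$, which is smallest at $w=e$. The two costs meet at $\log(\sigma/\gamma)=D/e$, where the amplifier fills roughly the last $37\%$ of the layers and the others are empty. A theory with one magnetization for all layers cannot represent this state.

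The main task in the proof is to exclude everything between these two strategies. A ground state that transmits its input weakly is exactly blind. A ground state that transmits it appreciably has no norm left for an amplifier, so its units compute almost the same function and each inherits the classes of the others. The argument is stable. If $|\log(\sigma/\sigma_c)|\ge C\log D$, the statements on predictions in (i) and (ii) hold for every configuration within $\gamma\log D$ of the ground energy.

\medskip
\noindent\emph{Hysteresis} --
Each phase survives far beyond the critical point. By a \emph{descent trajectory} we mean a continuous path along which $E$ does not increase, as in the gradient-flow limit of Eq.~(\ref{eq:rule}).

\begin{theorem}\label{thm:hyst}
Let the classes be separated and fix $\varepsilon,\rho\in(0,1)$. Let $D$ be large, $e^{-D}\le\gamma\le(1-\varepsilon)(\log N)/D$ and $\sigma=\gamma e^{\rho D}$. Then $E$ has a blind local minimum $\Theta_B$ and a local minimum $\Theta_C$ with $\langle L\rangle\le C\gamma\log D$. Every continuous path between them reaches energy at least
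\[
\max\{E(\Theta_B),E(\Theta_C)\}+c\gamma D .
\]
Descent trajectories that start close enough to $\Theta_B$ have $\langle L\rangle\ge\log N-2D^{-2}$ at all times. Those that start close enough to $\Theta_C$ have $\langle L\rangle\le C\gamma\log D$ at all times.
\end{theorem}

The equilibrium transition lies at $\rho=1/e$. An ensemble that has learned can thus keep its knowledge at an exponentially weaker coupling, and a blind ensemble can remain trapped at an exponentially stronger one. This agrees qualitatively with the extra delay found under adiabatic protocols in Ref.~\cite{arola23}.

\medskip
\noindent{\bf Privacy and architecture --}
The amplifier suggests two remedies. The first is to give one unit a reason to read its input.

\begin{theorem}\label{thm:leak}
Let the classes be separated, $D$ large and $\gamma\ge e^{-D}$. Replace the loss of unit $1$ by $(1-\pi)L_1+\pi L_2$, where $2N\gamma D\le\pi\le1/2$. If $\sigma\ge\gamma\exp(C\sqrt{D\log D})$, every ground state has $\langle L\rangle\le C\gamma\log D$.
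\end{theorem}

Sharing a little data is known to help in practice \cite{zhao18}. Here a small leak of one class to one unit lets all units learn all classes at a subexponential coupling.

The second remedy is to remove the biases that feed the amplifier. This makes the delay longer.

\begin{theorem}\label{thm:nobias}
Remove all biases and let the inputs have nonnegative coordinates. Assume that a fixed bias-free ReLU network has two outputs $(s,\tau)$ with $s\ge1$ and $|\tau/s-i|\le1/4$ on the support of $\mu_i$, and impose the same width requirement as above. Let $D$ be large and $e^{-D}\le\gamma\le D^{-2}$. Every ground state has $\langle L\rangle\ge c$ if $\sigma\le\gamma2^DD^{-C}$, and $\langle L\rangle\le8/D$ if $\sigma\ge\gamma2^DD^{C}$.
\end{theorem}

\medskip
\noindent{\bf Discussion --}
For the ground states of deep ReLU networks, the questions of Ref.~\cite{arola23} now have quantitative answers. The collective phase exists when $\gamma D$ stays below $\log N$ and $\gamma\ge e^{-D}$. It appears through a first-order transition, and depth delays it exponentially. At large depth, the data and the graph affect only a polynomial factor in $\sigma_c/\gamma$, whereas the architecture and the allocation of labels change the exponential rate. The results also show that agreement in parameters is a poor certificate of learning. Just below $\sigma_c$ the units satisfy $|\theta_i-\theta_j|^2\le e^{-D/e}D^C$ (App.~B, Step 2), yet no two of them agree on any input.

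Our theorems describe minimizers and the wells around them. They do not say which well stochastic gradient descent reaches from a random start, so they do not predict the finite-time thresholds measured in Ref.~\cite{arola23}. The depth required in Theorem~\ref{thm:main} depends on the data, and at small depth we locate the onset of perfect accuracy without determining the order of the transition. The limit of many classes and the sharp exponent in Theorem~\ref{thm:leak} remain open. It would also be useful to know whether normalization layers, which help single-class clients in practice \cite{zhang24}, remove the delay.

\appendix

\section{Analytical estimates}

Write $R=\sigma/\gamma$ and $a_l=|W_l|^2+|b_l|^2$, and let $\mathbf e_i$ be the coordinate vectors. For a configuration, put $\delta=\max_{i,j}|\theta_i-\theta_j|$. Since $Q$ is connected, $c\delta^2\le\Phi\le C\delta^2$. For outputs with $|z-z'|\le\Delta$,
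\begin{equation}
|\ell(z',i)-\ell(z,i)|\le2\Delta,\qquad\ell(z',i)\le e^{2\Delta}\ell(z,i),\qquad\frac1N\sum_i\ell(z,i)\ge\log N .
\label{eq:ce}
\end{equation}
The second bound follows from $\log(1+\lambda y)\le\lambda\log(1+y)$ for $\lambda\ge1$ and $y\ge0$. The third is Jensen's inequality. An output with margin $M$ has $\log(1+e^{-M})\le\ell\le Ne^{-M}$. A wrong prediction therefore costs at least $\log2$, and $1-\langle A\rangle\le\langle L\rangle/\log2$.

\subsection{Response and cost of one network}

With $\log^+a=\log\max(1,a)$, define the \emph{amplification} and the \emph{transmission}
\[
u(\theta)=\sum_{l=1}^{D+1}\log^+a_l,\qquad p(\theta)=\sum_{l=3}^{D+1}\log a_l\in[-\infty,\infty).
\]
The first lemma is the usual layer-by-layer perturbation bound (compare Ref.~\cite{neyshabur18}), with biases included.

\begin{lemma}\label{lem:resp}
Let $|x|\le1$, $d=|\theta-\theta'|$ and $\hat a_k=\max(1,a_k,a_k')$. Then
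\begin{equation}
|f(x,\theta)-f(x,\theta')|\le(D+2)\,d\,\max_l\prod_{k\ne l}\hat a_k^{1/2}.
\label{eq:resp}
\end{equation}
If $D\ge3$ and $d\le1/(D+1)$, then $|u(\theta)-u(\theta')|\le1$ and the right side is at most $CDd\,e^{u(\theta)/2}$.
\end{lemma}

\begin{proof}
We have $|h_l|^2\le a_l(|h_{l-1}|^2+1)$, so by induction $|h_{l-1}|^2+1\le(l+1)\prod_{k<l}\hat a_k$. Let $d_l$ be the norm of layer $l$ of $\theta-\theta'$, and set $h_{D+1}=f$. Since ReLU is $1$-Lipschitz,
\[
|h_l-h_l'|\le\hat a_l^{1/2}|h_{l-1}-h'_{l-1}|+d_l(|h_{l-1}|^2+1)^{1/2}.
\]
Iterating and using $\sum_ld_l\le d\sqrt{D+1}$ gives Eq.~(\ref{eq:resp}). Next, $\hat a_k\le\max(1,a_k)(1+d_k)^2$. Hence $u(\theta')\le\sum_k\log\hat a_k\le u(\theta)+2d\sqrt{D+1}\le u(\theta)+1$. The same holds with $\theta$ and $\theta'$ exchanged.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $D\ge2$. Every network satisfies
\begin{align}
|\theta|^2&\ge e\,u(\theta),\label{eq:c1}\\
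|\theta|^2&\ge D-1+p(\theta)+\frac{u(\theta)^2}{2(D+1)}.\label{eq:c2}
\end{align}
For each $\rho\in(0,1)$ there are $\alpha,\beta,\nu>0$, depending only on $\rho$, such that $\alpha\rho+\beta>e\rho$ and
\begin{equation}
|\theta|^2\ge\alpha\,u(\theta)+\nu\,p(\theta)+\beta(D-1).\label{eq:c3}
\end{equation}
\end{lemma}

\begin{proof}
Eq.~(\ref{eq:c1}) follows from $a\ge e\log^+a$. For Eq.~(\ref{eq:c2}), use $a\ge1+\log a+\frac12(\log^+a)^2$ in layers $l\ge3$ and $a\ge\frac12(\log^+a)^2$ in layers $1$ and $2$. Then sum and apply Cauchy--Schwarz.

For Eq.~(\ref{eq:c3}), take a small $\xi>0$ and set $\nu=(1-\rho)\xi/2$, $\alpha=e-\xi-\nu$ and $\beta=\xi-\xi^2/e$. For all $a,y>0$ we have $a-y\log a\ge y\log(e/y)$. At $y=\alpha+\nu$ the right side is at least $y(1-y/e)=\beta$. At $y=\nu$ it is at least $\xi\ge\beta$ if $\xi$ is small. Using the first choice for $a\ge1$ and the second for $a<1$ gives $a\ge\alpha\log^+a+\nu\log a+\beta$. Sum this over $l\ge3$, and use $a\ge\alpha\log^+a$ in layers $1$ and $2$. Finally, $\alpha\rho+\beta-e\rho\ge(1-\rho)\xi/2-\xi^2/e>0$ for small $\xi$.
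\end{proof}

\subsection{Two trial states}

For the rest of this appendix the classes are separated, $D$ is large and $\gamma\ge e^{-D}$. A margin of $2D$ then gives loss at most $Ne^{-2D}\le\gamma$.

\begin{lemma}\label{lem:trial}
(a) Some network has $|\theta|^2\le D+C\log D$ and margin at least $2D$ on all classes. Giving it to every unit yields $E\le\gamma(D+C\log D)$.

(b) If $\log(1+R)\le D-3\log D$, some configuration with $a_1=a_2=a_3=0$ in every unit has $E\le\gamma[e\log(1+R)+C\log D]$.
\end{lemma}

\begin{proof}
(a) We use an identity chain, as in Refs.~\cite{timor23,jacot23a}. Let $m=\lceil\log_2(8D)\rceil$. Compute $\tau>0$ in the first layers at cost $O(1)$, and copy it with weight one up to layer $D-m$. In that layer add a second neuron with bias one. Double both neurons in each of the last $m$ hidden layers, at cost $8m$. Read out $f_j=2^m(j\tau-j^2/2)$ at cost $O(1)$. On class $i$, for $j\ne i$,
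\[
f_i-f_j=2^m\big[(i-j)^2/2+(i-j)(\tau-i)\big]\ge2^m/4\ge2D .
\]

(b) Let $m=\lceil\log[4D^2(1+R)]\rceil$, so that $m\le D-4$. In every unit put $b_{D-m}=\mathbf e_1$, and $W_l=\sqrt e\,\mathbf e_1\mathbf e_1^\top$ for $D-m<l\le D$. In unit $i$ put $W_{D+1}=2De^{-m/2}\mathbf e_i\mathbf e_1^\top$. All other parameters vanish. Unit $i$ outputs $2D\mathbf e_i$, so $T\le\gamma$. Also $S\le em+2$ and $\delta^2\le2/(1+R)$, so $\sigma\Phi\le C\gamma$.
\end{proof}

\subsection{Configurations of low energy}

Put $u=\min_iu(\theta_i)$ and $p=\max_ip(\theta_i)$. We call $\Theta$ \emph{opaque} if $p\le-8\log D$, and \emph{transmitting} otherwise. We call it \emph{amplifying} if $u>\log R-8\log D$. The function $p$ is continuous with values in $[-\infty,\infty)$.

\begin{lemma}\label{lem:opaque}
Let $E(\Theta)\le4\gamma D$ and let $\Theta$ be opaque. Then the output of each unit varies by at most $D^{-2}$ over the unit ball, so $\langle L\rangle\ge\log N-2D^{-2}$. If $\Theta$ is also a local minimum of $E$, it is blind.
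\end{lemma}

\begin{proof}
The energy bound gives $|\theta_i|^2\le4ND$ and $L_i(\theta_i)\le4N\gamma D$. Each output varies by at most $2\prod_l|W_l|\le(a_1+a_2)e^{p/2}\le4ND^{-3}\le D^{-2}$. The bound on $\langle L\rangle$ follows from Eq.~(\ref{eq:ce}).

Let $y_i=a_1+|W_2|^2$ in unit $i$. Multiply $W_1$, $b_1$ and $W_2$ by $t\in(0,1)$ in all units at once. This does not increase $\Phi$, and it lowers $\gamma|\theta_i|^2$ by $\gamma(1-t^2)y_i$. The second pre-activation changes by
\[
(1-t^2)|W_2h_1|\le(1-t^2)|W_2|\sqrt{2a_1}\le(1-t^2)y_i .
\]
The output thus changes by at most $\Delta_i=(1-t^2)y_iD^{-4}\le1/2$. By Eq.~(\ref{eq:ce}), the loss of unit $i$ rises by at most $4\Delta_iL_i(\theta_i)\le16ND^{-3}\gamma(1-t^2)y_i$. For large $D$ the energy strictly decreases for every $t\in(0,1)$, unless all $y_i$ vanish.
\end{proof}

\begin{lemma}\label{lem:low}
Let $E(\Theta)\le4\gamma D$ and $R\ge D^4$.
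\begin{enumerate}
\item[(a)] Every unit has $\big||\theta_i|^2-S\big|\le1$. If $|\theta-\theta_i|\le\delta$ and $|x|\le1$, then
\begin{equation}
|f(x,\theta)-f(x,\theta_i)|\le CD\delta e^{u/2}.\label{eq:close}
\end{equation}
\item[(b)] If $\Theta$ is not amplifying, the right side of Eq.~(\ref{eq:close}) is at most $D^{-2}$, and $\langle L\rangle\le2T$. If it is also opaque, $T\ge\log N-4D^{-2}$.
\item[(c)] Let $\Theta$ be transmitting, with $E\le\gamma(D+B\log D)$ for a fixed $B$. Then
\[
S\ge D-C\log D,\qquad T\le C\gamma\log D,\qquad u\le C\sqrt{D\log D},
\]
where $C$ may depend on $B$. If also $\log R\ge2C\sqrt{D\log D}$, then $\Theta$ is not amplifying and $\langle L\rangle\le2C\gamma\log D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\delta^2\le CD/R\le CD^{-3}$ and $|\theta_i|\le C\sqrt D$, which gives the first claim. Lemma~\ref{lem:resp} gives $u(\theta_i)\le u+1$, and then Eq.~(\ref{eq:close}).

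(b) The right side is at most $CD\sqrt{D/R}\,\sqrt R\,D^{-4}\le D^{-2}$. Hence $L_j(\theta_i)\le2L_j(\theta_j)$ for all $i,j$, by Eq.~(\ref{eq:ce}). If $\Theta$ is also opaque, all outputs of all units lie within $2D^{-2}$ of $f(0,\theta_1)$. The first and third bounds in Eq.~(\ref{eq:ce}) then give the claim on $T$.

(c) Apply Eq.~(\ref{eq:c2}) to a unit with $p(\theta_i)>-8\log D$ and use (a). This gives $S\ge D-2-8\log D+u^2/[2(D+1)]$. The three bounds follow from $T+\gamma S\le\gamma(D+B\log D)$, and the last claim follows from (b).
\end{proof}

\section{Proofs of the theorems}

\subsection{Fixed depth: Theorem~\ref{thm:fixed}}

In this subsection $c$ and $C$ depend only on $N$, $D$ and $Q$. Put $M=\log(N/\gamma)$, which tends to infinity. In each case we exhibit a configuration with $E\le C\gamma t^2$, where $t^{D+1}$ is a fixed multiple of $M$. Every ground state then has $a_l\le Ct^2$, $R\delta^2\le Ct^2$ and $L_i(\theta_i)\le C\gamma t^2$. Since the supports are finite, each unit has margin at least $M-O(\log M)\ge M/2$ on its own class, for small $\gamma$.

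\emph{Large coupling.} Let $t^{D+1}=2M/\kappa$. Multiply the parameters of the normalized network by $t$ and give it to every unit. Its margin is at least $M$, so $E\le C\gamma t^2$. In a ground state, Eq.~(\ref{eq:resp}) bounds the distance between the outputs of two units by $C\delta t^D\le CM/(\kappa\sqrt R)$. This is at most $M/8$ when $R\kappa^2$ is large enough. Every unit then has margin at least $M/4$ on every class.

\emph{Small coupling.} Let $t^{D+1}=M\sqrt{1+R}$. For $D\ge1$, give unit $i$ the parameters $b_1=t\mathbf e_1$, $W_l=t\mathbf e_1\mathbf e_1^\top$ for $2\le l\le D$, and $W_{D+1}=t(1+R)^{-1/2}\mathbf e_i\mathbf e_1^\top$. For $D=0$, give it $b_1=M\mathbf e_i$. All other parameters vanish. The output is $M\mathbf e_i$, and $E\le C\gamma t^2$.

Suppose that a ground state has $\langle A\rangle=1$. Each unit then has nonnegative margin on all the data, so $\sum_if(\cdot,\theta_i)$ has margin at least $M/2$. Deleting $b_2,\dots,b_{D+1}$ changes the outputs by $O(t^D)=o(M)$, so the margin stays above $M/4$. After this deletion, the sum is one network with $N$ times the hidden widths and with $a_l\le Ct^2$. Rescaling it gives $\kappa\ge cM/t^{D+1}=c/\sqrt{1+R}$. This is impossible when $(1+R)\kappa^2$ is small enough. \qed

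\subsection{The transition: Theorem~\ref{thm:main}}

Let $E_0=\gamma\min\{e\log(1+R),D\}$. Lemma~\ref{lem:trial} gives $E_*\le E_0+C_0\gamma\log D$, because part (b) applies whenever the first term is the smaller one. Call $\Theta$ \emph{near-optimal} if $E(\Theta)\le E_0+(C_0+1)\gamma\log D$. This includes every configuration within $\gamma\log D$ of $E_*$, and it implies $E\le4\gamma D$. By Lemma~\ref{lem:opaque}, opaque ground states are blind.

\emph{Step 1: transmitting states.} Let $\Theta$ be near-optimal and transmitting. By Eq.~(\ref{eq:c2}), some unit has $|\theta_i|^2\ge D/2$. Thus $E\ge\gamma D/(2N)$, and near-optimality forces $R\ge D^4$. Lemma~\ref{lem:low}(c) now gives $E\ge\gamma(D-C\log D)$. Comparing with $E_0$ bounds $R$ from below, so the whole of Lemma~\ref{lem:low}(c) applies. Hence $\Theta$ is not amplifying, and
\begin{equation}
\log R\ge D/e-C\log D,\qquad u\le C\sqrt{D\log D},\qquad T,\langle L\rangle\le C\gamma\log D .
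\label{eq:step1}
\end{equation}

This step used no upper bound on $\gamma$. If $\gamma D\ge(1+\varepsilon)\log N$, a transmitting ground state would have energy above $\log N$, which is the energy of $\Theta=0$. This proves the last sentence of the theorem. From now on, $\gamma D\le(1-\varepsilon)\log N$.

\emph{Step 2: opaque states.} Let $\Theta$ be near-optimal and opaque. We claim that $S\ge e\log(1+R)-C\log D$. This is trivial if $R<D^4$. Otherwise, $T\le E\le(1-\varepsilon/2)\log N$, so $\Theta$ is amplifying by Lemma~\ref{lem:low}(b), and the claim follows from Eq.~(\ref{eq:c1}). Near-optimality now gives
\begin{equation}
\log(1+R)\le D/e+C\log D,\qquad T+\sigma\Phi\le C\gamma\log D .
\label{eq:step2}
\end{equation}
In particular $R\delta^2\le C\log D$. By Lemma~\ref{lem:opaque} and Eq.~(\ref{eq:ce}), for every $x$ in the unit ball,
\begin{equation}
\ell(f(x,\theta_i),i)\le2L_i(\theta_i)\le CD^{-1}\log D .
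\label{eq:own}
\end{equation}
Unit $i$ therefore predicts label $i$ everywhere. In both steps $E\ge E_0-C\gamma\log D$, which proves (iv).

\emph{Step 3: a gap in $\Phi$.} Let $\Theta$ be a transmitting ground state at $\sigma$, and let $\Theta'$ be an opaque ground state at $\sigma'\ge\sigma$. We show that
\begin{equation}
\Phi(\Theta)\le e^{-2D/e+o(D)}<e^{-D/e}D^{-C}\le\Phi(\Theta').
\label{eq:gap}
\end{equation}
Replace every unit of $\Theta$ by the mean $\bar\theta$. This removes the coupling term and does not increase $S$. Since $|\bar\theta-\theta_i|\le\delta$, each output moves by at most $\Delta=CD\delta e^{u/2}\le D^{-2}$. Minimality of $\Theta$ and Eq.~(\ref{eq:ce}) give
\[
\sigma\Phi\le4\Delta T\le C\gamma D(\log D)\,\Phi^{1/2}e^{u/2}.
\]
Hence $\Phi\le CD^3e^uR^{-2}$, and Eq.~(\ref{eq:step1}) yields the first inequality.

In $\Theta'$, the outputs of units $1$ and $2$ are at distance at least one, by Eq.~(\ref{eq:own}). Also $u(\Theta')\le S(\Theta')/e\le D/e+C\log D$. Since $\sigma'/\gamma\ge R\ge D^4$, Eq.~(\ref{eq:close}) applies to $\Theta'$. It gives $\delta(\Theta')^2\ge e^{-D/e}D^{-C}$, and the last inequality follows.

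\emph{Step 4: a single threshold.} Suppose that $\sigma'>\sigma$ in Step 3. Adding the inequalities $E_\sigma(\Theta)\le E_\sigma(\Theta')$ and $E_{\sigma'}(\Theta')\le E_{\sigma'}(\Theta)$ gives $\Phi(\Theta')\le\Phi(\Theta)$, which contradicts Eq.~(\ref{eq:gap}). So if one ground state is transmitting, all ground states at larger couplings are transmitting.

Let $\sigma_c$ be the infimum of the couplings that have a transmitting ground state. The first bounds in Eqs.~(\ref{eq:step1}) and (\ref{eq:step2}) give Eq.~(\ref{eq:law}), and Steps 1 and 2 give (i) and (ii). The same two bounds decide whether a near-optimal configuration is opaque or transmitting when $|\log(\sigma/\sigma_c)|\ge C\log D$. This proves the stability statement in the main text.

Finally, ground states lie in a bounded set, uniformly in $\sigma$, and $E$ is jointly continuous in $(\Theta,\sigma)$. Subsequential limits as $\sigma\uparrow\sigma_c$ and $\sigma\downarrow\sigma_c$ are therefore ground states at $\sigma_c$. The first is opaque. The second has $\langle L\rangle\le C\gamma\log D$, so it is transmitting by Lemma~\ref{lem:opaque}. Each of them satisfies $E_*(\sigma)\le E_*(\sigma_c)+(\sigma-\sigma_c)\Phi$ for all $\sigma\ge0$. Their values of $\Phi$ differ by Eq.~(\ref{eq:gap}), so $E_*$ is not differentiable at $\sigma_c$. \qed

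\subsection{The barrier: Theorem~\ref{thm:hyst}}

Put $E_b=\max\{\gamma D,\min(e\rho\gamma D,\log N)\}$, and note that $E_b\le\min(e\gamma D,\log N)$. We claim that $E\ge E_b+2c\gamma D$ on the \emph{wall} $\{p=-8\log D\}$, for some $c\in(0,1/4]$. We may assume $E\le4\gamma D$, so Lemma~\ref{lem:low} applies. Choose a unit with $p(\theta_i)=-8\log D$.

If $\Theta$ is amplifying, this unit has $u(\theta_i)\ge\rho D-8\log D$. Eqs.~(\ref{eq:c2}) and (\ref{eq:c3}) and Lemma~\ref{lem:low}(a) give
\[
S\ge D\max\{1+\rho^2/2,\ \alpha\rho+\beta\}-C\log D .
\]
The maximum is strictly larger than $\max(1,e\rho)$, which proves the claim in this case.

If $\Theta$ is not amplifying, then $T\ge\log N-4D^{-2}$, because the wall is opaque. Together with $E\le4\gamma D$, this implies $\gamma\ge4D^{-2}$ for large $D$. Eq.~(\ref{eq:c2}) still gives $S\ge D-C\log D$. Hence $E\ge\log N+\gamma D/2$, and the claim follows.

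Let $\Theta_B$ and $\Theta_C$ minimize $E$ on the closed sets $\{p\le-8\log D\}$ and $\{p\ge-8\log D\}$, respectively. The first set contains $\Theta=0$ and the state of Lemma~\ref{lem:trial}(b). The second contains the state of Lemma~\ref{lem:trial}(a), whose output varies too much to be opaque. Therefore
\[
E(\Theta_B)\le\min(e\rho\gamma D,\log N)+C\gamma\log D,\qquad E(\Theta_C)\le\gamma(D+C\log D).
\]
Both energies lie at least $c\gamma D$ below the minimum on the wall. So neither minimizer is on the wall, and both are local minima of $E$. Lemma~\ref{lem:opaque} shows that $\Theta_B$ is blind, and Lemma~\ref{lem:low}(c) bounds $\langle L\rangle$ at $\Theta_C$. Every path between them meets the wall, by continuity of $p$.

A descent trajectory that starts close enough to either minimum starts on the same side of the wall, with excess energy below $\gamma$. It never meets the wall. Lemma~\ref{lem:opaque} or Lemma~\ref{lem:low}(c), respectively, then applies at all times. \qed

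\subsection{One unit with two classes: Theorem~\ref{thm:leak}}

Let $E'$ and $T'$ be the modified energy and training loss, and note that $T\le2T'$. The state of Lemma~\ref{lem:trial}(a) shows that a ground state has $E'\le\gamma(D+C\log D)\le2\gamma D$. Its original energy is thus at most $4\gamma D$, and the modified loss of unit $1$ is at most $2N\gamma D\le\pi$.

Suppose that this state is opaque, and let $z=f(0,\theta_1)$. By Lemma~\ref{lem:opaque} and Eq.~(\ref{eq:ce}), the modified loss of unit $1$ is at least
\[
e^{-2/D^2}\pi\,[\ell(z,1)+\ell(z,2)]\ge e^{-2/D^2}\pi\log4>\pi ,
\]
a contradiction. The state is therefore transmitting. As in Lemma~\ref{lem:low}(c), $S\ge D-C\log D+u^2/[2(D+1)]$. The bound on $E'$ then gives $T'\le C\gamma\log D$ and $u\le C\sqrt{D\log D}$. If the constant in the hypothesis on $\sigma$ is large enough, the state is not amplifying. Lemma~\ref{lem:low}(b) gives $\langle L\rangle\le2T\le4T'$. \qed

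\subsection{Networks without biases: Theorem~\ref{thm:nobias}}

\emph{Large coupling.} Carry the pair $(s,\tau)$ with $2\times2$ identity matrices, double it as in Lemma~\ref{lem:trial}(a), and read out $f_j=2^m(j\tau-j^2s/2)$. This gives $E_*\le\gamma(2D+C\log D)\le4\gamma D$. Let $R\ge2^DD^B$. A ground state has $\delta^2\le CD/R$ and $(|\theta_i|+\delta)^2\le2D+C\log D$. Without biases, the telescoping argument of Lemma~\ref{lem:resp} and the AM--GM inequality give
\[
|f(x,\theta_i)-f(x,\theta_j)|\le\sum_ld_l\prod_{k\ne l}(\sqrt{a_k}+d_k)\le\sqrt{D+1}\,\delta\left[\frac{(|\theta_i|+\delta)^2}{D}\right]^{D/2}\le\delta\,2^{D/2}D^C .
\]
This is at most $1/4$ when $B$ is large. Eq.~(\ref{eq:ce}) then yields $\langle L\rangle\le2T\le8\gamma D\le8/D$.

\emph{Small coupling.} Let $R\le2^DD^{-7}$. Compute $s$, and pass it through the remaining $D'=D-O(1)$ hidden layers with weight $t$, where $t^{2D'}=4D^2(1+R)\le2^{D'}D^{-4}$. Give unit $i$ the read-out $(1+R)^{-1/2}\mathbf e_i\mathbf e_1^\top$. Each unit has margin at least $2D$ on its own class. Using $e^{-y}\le1-y/2$ on $[0,1]$, we get
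\[
E_*/\gamma\le C+D't^2\le C+2D-4\log D .
\]
So in every ground state some unit has $|\theta|^2<2D-3\log D$. We show that this unit has $\max(L_1,L_2)\ge\log(1+1/e)$, which gives $\langle L\rangle\ge c$.

We first bound the area of the parallelogram spanned by two vectors with $h\cdot h'\ge0$. Related two-column estimates for ReLU layers appear in Ref.~\cite{sukenik23}. On these two vectors, a ReLU layer $W$ acts as a linear map $\tilde W$ with $|\tilde W|\le|W|$. Indeed, keep a row $w$ if $w\cdot h$ and $w\cdot h'$ are both nonnegative, and set it to zero if both are nonpositive. If $w\cdot h>0>w\cdot h'$, let $g=h-\lambda h'$ be the component of $h$ orthogonal to $h'$. Then $\lambda\ge0$, so $w\cdot g\ge w\cdot h$. The row $(w\cdot h)g/|g|^2$ gives the required two values and has norm at most $|w|$. The remaining case is symmetric. The layer therefore multiplies the area by at most the product of the two largest singular values of $\tilde W$, which is at most $|W|^2/2$.

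If both losses were below $\log(1+1/e)$, there would be inputs $x$ and $x'$ with $f_1-f_2\ge1$ at $x$ and $f_1-f_2\le-1$ at $x'$. Let $h,h'$ be their last hidden vectors, and let $v$ be the difference of the first two rows of $W_{D+1}$, so that $|v|^2\le4D$. With $g$ as above, $v\cdot g\ge1$ and $v\cdot h'\le-1$. The area $|g||h'|$ is thus at least $1/(4D)$. The inputs span area at most one, and all inputs and hidden vectors are nonnegative. Hence $\prod_{l\le D}(a_l/2)\ge1/(4D)$. Since $a\ge2+2\log(a/2)$, we obtain $|\theta|^2\ge2D-2\log(4D)$, a contradiction for large $D$. \qed

\begin{thebibliography}{99}
\bibitem{evgeniou04} T. Evgeniou and M. Pontil, Regularized multi-task learning, KDD (2004).
\bibitem{zhang15} S. Zhang, A. Choromanska, and Y. LeCun, Deep learning with elastic averaging SGD, NeurIPS (2015).
\bibitem{mcmahan17} B. McMahan \emph{et al.}, Communication-efficient learning of deep networks from decentralized data, AISTATS (2017).
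\bibitem{hanzely20} F. Hanzely and P. Richt\'arik, Federated learning of a mixture of global and local models, arXiv:2002.05516.
\bibitem{catania24} G. Catania, A. Decelle, and B. Seoane, Copycat perceptron: Smashing barriers through collective learning, Phys. Rev. E (2024).
\bibitem{jung26} G. Jung, J. Asnacios, M. Ozawa, O. Dauchot, and E. Bertin, Theory of collective learning in populations of adaptive agents, arXiv:2607.02171.
\bibitem{yu20} F. X. Yu, A. S. Rawat, A. K. Menon, and S. Kumar, Federated learning with only positive labels, ICML (2020).
\bibitem{arola23} L. Arola-Fern\'andez and L. Lacasa, An effective theory of collective deep learning, arXiv:2310.12802.
\bibitem{yuan16} K. Yuan, Q. Ling, and W. Yin, On the convergence of decentralized gradient descent, SIAM J. Optim. {\bf 26}, 1835 (2016).
\bibitem{ziyin22} L. Ziyin and M. Ueda, Exact phase transitions in deep learning, arXiv:2205.12510.
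\bibitem{ladewig26} B. Ladewig, I. T. Ersoy, and K. Wiesner, Cascading through the hierarchy: Regularizer-induced feature detection as phase transitions in deep linear neural networks, arXiv:2608.06597.
\bibitem{chakravarty26} J. Chakravarty, D. Jain, I. Kourkoulou, and A. Maloney, Landau theory of regularized neural networks: critical exponents and initialization, arXiv:2612.27377.
\bibitem{wang23} H. Wang, X. Liu, J. Niu, S. Tang, and J. Shen, Unlocking the potential of federated learning for deeper models, arXiv:2306.02701.
\bibitem{zhang24} G. Zhang, M. Beitollahi, A. Bie, and X. Chen, Understanding the role of layer normalization in label-skewed federated learning, TMLR (2024), arXiv:2308.09565.
\bibitem{wei19} C. Wei, J. D. Lee, Q. Liu, and T. Ma, Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel, NeurIPS (2019).
\bibitem{golowich18} N. Golowich, A. Rakhlin, and O. Shamir, Size-independent sample complexity of neural networks, COLT (2018).
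\bibitem{leshno93} M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks {\bf 6}, 861 (1993).
\bibitem{timor23} N. Timor, G. Vardi, and O. Shamir, Implicit regularization towards rank minimization in ReLU networks, ALT (2023).
\bibitem{jacot23a} A. Jacot, Implicit bias of large depth networks: a notion of rank for nonlinear functions, ICLR (2023).
\bibitem{jacot23b} A. Jacot, Bottleneck structure in learned features: Low-dimension vs regularity tradeoff, NeurIPS (2023), arXiv:2305.19008.
\bibitem{zhao18} Y. Zhao \emph{et al.}, Federated learning with non-IID data, arXiv:1806.00582.
\bibitem{neyshabur18} B. Neyshabur, S. Bhojanapalli, and N. Srebro, A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks, ICLR (2018).
\bibitem{sukenik23} P. S\'uken\'ik, M. Mondelli, and C. H. Lampert, Deep neural collapse is provably optimal for the deep unconstrained features model, NeurIPS (2023).
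\end{thebibliography}

\end{document}
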